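# The Cost of Unknown Variances: Sharp High-Confidence Limits for Adaptive Neyman Allocation in Gaussian Strata

Claude

*Autonomous unpublished manuscript*

## Abstract

Adaptive stratified sampling learns the within-stratum variances while it spends its budget. For a fixed population, the TS–Neyman rule of Morikawa, Pervin and Kim (2026) has the same limit distribution as the Neyman oracle. We determine how closely any procedure can match the oracle's error with probability $1-\delta$, uniformly over $H$ Gaussian strata with unknown means and variances. Let $t$ be the budget, $\delta\le1/4$ and $L=\log(1/\delta)$. Once $t/L$ is large, the minimax number of observations lost is
$$\min\Big\{t,\ \frac{2(H-1)L}{\log(t/L)}\Big\},$$
up to a factor $1\pm\varepsilon$ and an additive $C_\varepsilon H$. The lower bound covers all sampling rules and all estimators. Plug-in greedy allocation with a pilot calibrated to $(t,\delta)$ attains it. So does scale-invariant TS–Neyman, with additive term $C_\varepsilon H\log t$. If $H\to\infty$, $t/H\to\infty$ and $2HL/(t\log H)\to\gamma$, the best ratio of squared error quantiles has three phases. It tends to $1/(1-\gamma)$ for $\gamma<1$, equals $H^{\gamma-1+o(1)}$ for $1\le\gamma\le2$, and is asymptotic to $(1-2/\gamma)H$ for $\gamma>2$. The exponents of $H$ extend to strata whose standardized laws are uniformly sub-Gaussian with uniformly bounded densities.

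## 1 Introduction

A budgeted model evaluation is useful only if its error is small with high probability. When the evaluation pool is stratified and the variances are known, the allocation of Neyman (1934) sets the standard. When the variances are unknown, the first few observations from an important stratum may happen to lie close together. An adaptive rule may then never return to that stratum. Such rare events leave no trace in a central limit theorem, but they can determine the upper quantiles of the error.

Morikawa, Pervin and Kim (2026) proposed TS–Neyman, which evaluates the one-step variance reduction at posterior draws from a Gaussian working model. For a fixed population, they proved that its variance proxy and its limit distribution match those of the oracle. Their experiments also show that plug-in greedy allocation is sensitive to the pilot size.

We ask how far this oracle equivalence can be strengthened. Can it hold at a prescribed confidence level, for all variance profiles at once, and for many strata? How large must the pilot be?

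We answer these questions when the Gaussian working model is correct. The governing quantity is
$$m_*=\frac{2L}{\log(t/L)},\qquad L=\log(1/\delta).\tag{1.1}$$
In the worst case, guarding against a misleading start costs about $m_*$ observations in every stratum but one. No prior, exploration scheme or estimator avoids this cost, and a pilot of about this size is enough.

**Related work.** Finite-sample theory for adaptive Neyman allocation mostly concerns a variance proxy or the mean squared error (Carpentier and Munos, 2012; Carpentier et al., 2015; Dai et al., 2023; Neopane et al., 2024). The closest work is Zhao (2023), who studies the worst-case ratio of the proxy to its oracle value for two arms. We use such a ratio for quantiles of the actual error and determine its dependence on $\delta$ and $H$. Section 3.2 gives details.

**Contributions.**

- **Lower bound.** For Gaussian strata and large $t/L$, every procedure loses at least $(1-\varepsilon)\min\{t,(H-1)m_*\}-C_\varepsilon H$ observations in the worst case.
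- **Algorithm.** A calibrated pilot makes plug-in greedy allocation match this bound. TS–Neyman with zero prior degrees of freedom matches it up to $C_\varepsilon H\log t$. The constants do not depend on the variances or the stratum sizes.
- **Many strata.** We locate two phase transitions as $H\to\infty$. When $t/H$ tends to a finite noninteger limit above one, the polynomial order of the loss depends on the budget only through $\lfloor t/H\rfloor$.
- **Other distributions.** When $t/H\to\infty$, the same polynomial orders hold on a nonparametric class of continuous, light-tailed strata.

Section 2 defines the criterion and Section 3 the algorithm. Section 4 states the results, and Section 5 gives examples. All proofs are in Appendix A.

## 2 Basic Setup

Stratum $h\in\{1,\dots,H\}$ has known size $N_h$. It supplies an independent iid stream $Y_{h1},Y_{h2},\dots$ with mean $\mu_h$ and variance $\sigma_h^2>0$. We work with $X_{hi}=N_hY_{hi}$ and write
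$$\theta_h=N_h\mu_h,\qquad w_h=N_h\sigma_h,\qquad \theta=\sum_h\theta_h,\qquad W=\sum_hw_h.$$
Estimating the total $\theta$ is equivalent to estimating the population mean. Under a fixed allocation $(n_h)$, the stratified estimator $\sum_h\bar X_h$ has variance
$$V=\sum_h\frac{w_h^2}{n_h}.$$
The minimum over real allocations of total size $t$ is $W^2/t$. For $t>H$, rounding costs at most $H$ observations, since $n_h=\lceil(t-H)w_h/W\rceil$ gives $V\le W^2/(t-H)$.

A *procedure* is a sequential, possibly randomized rule that draws at most $t$ observations, together with an arbitrary estimator $\widehat\theta$. Both may depend on $t$, $\delta$ and the stratum sizes.

Let $\Psi(x)=\mathbb P(\chi_1^2>x)$, and define $q$ by $\Psi(q)=\delta$. For Gaussian strata, the oracle's squared error has $(1-\delta)$-quantile $qW^2/t$. A procedure has *ratio* $R$ on a class of populations if
$$\mathbb P\Big((\widehat\theta-\theta)^2>R\,\frac{qW^2}{t}\Big)\le\delta\quad\text{for every population in the class.}\tag{2.1}$$
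We call the event in (2.1) *failure*.

Following Hodges and Lehmann (1970), we also express the loss in observations. The *deficiency* is $d=t-t/R$, so that the threshold in (2.1) equals $qW^2/(t-d)$. A procedure with deficiency $d$ is as accurate as an oracle with $d$ fewer observations. Every procedure has ratio $\infty$ and deficiency $t$.

## 3 Proposed Algorithm

### 3.1 A pilot calibrated to the confidence level

We use the marginal-gain index of Morikawa et al. (2026). Our criterion is scale invariant, so we set their prior degrees of freedom $\nu_0$ to zero. Let $s_h^2(n)$ be the sample variance of $X_{h1},\dots,X_{hn}$.

> **Algorithm 1** (budget $t$, pilot size $m\ge2$, with $t>Hm$).
>
> 1. Draw $m$ observations from each stratum.
> 2. In each remaining round, sample a stratum maximizing $\widetilde w_h^2/\{n_h(n_h+1)\}$, where
>    - *plug-in greedy* uses $\widetilde w_h^2=s_h^2(n_h)$;
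>    - *TS–Neyman* uses $\widetilde w_h^2=(n_h-1)s_h^2(n_h)/\chi^2_{n_h-1}$, with fresh independent $\chi^2$ variables.
> 3. Return $\widehat\theta=\sum_h\bar X_h$.

**Remark 3.1 (Origin of the pilot size).** Here is the intuition for (1.1). A neglected stratum can spoil the estimate once its share $w_h/W$ reaches about $\sqrt{L/t}$. It looks unworthy of further sampling when its apparent share is about $L/t$, up to logarithmic factors. A sample of size $m$ understates the standard deviation by the required factor $\sqrt{L/t}$ with probability roughly $(L/t)^{m/2}$. This equals $\delta$ at $m=m_*$.

### 3.2 Relation to prior work

**Sequential estimation.** Robbins, Simons and Starr (1967) studied plug-in allocation between two normal populations. We use the classical fact, exploited there, that Gaussian sample means are independent of variance-based sampling decisions. Starr (1966) showed that the initial sample size controls the efficiency of sequential estimation. Simons (1968) showed that an unknown variance costs boundedly many expected observations for a fixed-width interval at a fixed confidence level. Our budget is fixed, and our bounds are uniform in the confidence level and the number of strata.

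**Regret and competitive analysis.** Carpentier and Munos (2012) found the minimax additive regret $H^{1/3}t^{-4/3}$ for the expected proxy, up to a logarithmic factor. For two arms, Zhao (2023) obtained proxy ratios approaching $1+O(1/t)$ and a lower bound $1+\Omega(1/t)$. Cai and Rafi (2024) and Yamin (2026) study small pilots in two-wave designs. These lower bounds do not track a confidence level. To our knowledge, the rate (1.1), its constant and the transitions in Theorem 4.4 are new.

**Tail guarantees.** Judging an estimator by a Gaussian quantile benchmark follows Devroye et al. (2016). Our lower bounds use a change of measure of the kind with which Fan and Glynn (2021) show that efficient bandit algorithms have heavy regret tails. Here the alternative changes the scale of a stratum, and we integrate out the means to cover arbitrary estimators.

## 4 Theoretical Properties

**Assumption 4.1 (Gaussian strata).** We have $t\ge H\ge2$ and $0<\delta\le1/4$. The class in (2.1) consists of all populations with $X_{hi}\sim\mathcal N(\theta_h,w_h^2)$, $\theta_h\in\mathbb R$ and $w_h>0$.

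Let $R^\star$ be the infimum of the attainable ratios on this class, and let $d^\star=t-t/R^\star$. We begin with a finite-sample guarantee for Algorithm 1.

**Theorem 4.2 (Calibrated pilots).** For every $\varepsilon\in(0,1/2]$ there is a constant $C_\varepsilon$ such that the following holds under Assumption 4.1 whenever $t\ge C_\varepsilon L$ and $t>Hm$.

1. Plug-in greedy with $m=\lceil(1+\varepsilon)m_*\rceil+8$ has deficiency at most
$$(1+5\varepsilon)(H-1)m_*+C_\varepsilon H.$$
2. TS–Neyman with $\nu_0=0$ and $m=\lceil(1+\varepsilon)m_*\rceil+8+\lceil\log t\rceil$ has deficiency at most
$$(1+5\varepsilon)(H-1)m_*+C_\varepsilon H\log t.$$

The proof bounds the lost sample size $t-W^2/V$ by three terms: unnecessary pilot observations, ordinary fluctuations, and strata abandoned too early. The pilot makes a costly abandonment less likely than $\delta$. The remaining losses are controlled by an exponential moment.

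The next result shows that no procedure improves the leading term.

**Theorem 4.3 (Minimax deficiency).** For every $\varepsilon\in(0,1/2]$ there is a constant $C_\varepsilon$ such that, under Assumption 4.1 and for $t\ge C_\varepsilon L$,
$$(1-\varepsilon)d_0-C_\varepsilon H\ \le\ d^\star\ \le\ (1+\varepsilon)d_0+C_\varepsilon H,\qquad d_0=\min\{t,(H-1)m_*\}.$$
Moreover, $d^\star\ge H-1$. In particular, $d^\star\asymp\min\{t,H(1+m_*)\}$ with absolute constants once $t/L$ exceeds an absolute constant.

The lower bound has two steps. If one stratum dominates, a procedure with small deficiency must sometimes leave another stratum early. We then enlarge the variance of that stratum and show that the same early departure causes failure with probability greater than $\delta$.

When $(H-1)m_*$ exceeds $t$, the required pilot is unaffordable. The following theorem describes both sides of this boundary.

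**Theorem 4.4 (Many strata).** Under Assumption 4.1, let $H\to\infty$, with $t$ and $\delta$ depending on $H$. Suppose that $t/H\to\kappa$, where $\kappa>1$ is either a noninteger or $\infty$. Put $k=\lfloor t/H\rfloor$, and suppose that
$$\frac{2\log(H/\delta)}{k\log H}\longrightarrow\gamma\in[0,\infty].$$

1. If $\gamma<1$, then $R^\star=O(1)$. If also $\kappa=\infty$, then $R^\star\to1/(1-\gamma)$.
2. If $1\le\gamma\le2$, then $R^\star=H^{\gamma-1+o(1)}$.
3. If $\gamma>2$, then $R^\star=H^{1+o(1)}$. If also $\kappa=\infty$, then $R^\star/H\to1-2/\gamma$.

For $\kappa=\infty$, we have $\gamma=\lim 2HL/(t\log H)$. The main lower bound plants high-variance strata at random. Whatever the data, every lightly sampled stratum keeps a definite posterior probability of being one of them. The upper bounds use Algorithm 1 with a pilot close to $k$, or equal allocation.

Normality is not needed for the exponents. For $B,K\ge1$, let $\mathcal P_{B,K}$ be the class in which each standardized outcome $\xi=(X_{h1}-\theta_h)/w_h$ has a density bounded by $B$ and satisfies $\mathbb Ee^{s\xi}\le e^{K^2s^2/2}$ for all real $s$. It contains all Gaussian and all uniform strata.

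**Corollary 4.5 (A nonparametric class).** Fix $B,K\ge1$, and take the limits of Theorem 4.4 with $\kappa=\infty$. The minimax ratio on $\mathcal P_{B,K}$ is $O(1)$ if $\gamma<1$, and is $H^{\min\{\gamma,2\}-1+o(1)}$ if $\gamma\ge1$.

## 5 Examples

The following are consequences of Section 4 for Gaussian strata.

**Fixed $H$.** If $\delta$ is constant or polynomially small in $t$, the deficiency stays bounded. If $\delta=\exp(-t^a)$ with $0<a<1$, then
$$d^\star\sim\frac{2(H-1)\,t^a}{(1-a)\log t}.$$
Calibrated TS–Neyman approaches this constant arbitrarily closely.

**A few observations per stratum.** In repeated-sampling evaluation of language models, each benchmark item is a stratum and may receive only a handful of draws (Hu et al., 2026). As a Gaussian analogue, take $\delta=1/H$, so that $\gamma=4/\lfloor\kappa\rfloor$.

| Observations per stratum $\kappa$ (noninteger) | Best possible ratio |
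|---|---|
| between 1 and 3 | $H^{1+o(1)}$ |
| between 3 and 4 | $H^{1/3+o(1)}$ |
| between 4 and 5 | $H^{o(1)}$ |
| above 5 | $O(1)$ |

Equal allocation has ratio of order $H$. In the first row, adaptivity therefore gives no polynomial improvement in the worst case.

## 6 Limitations and broader impact

The results are worst-case statements, and the hardest variance profiles change with the budget. They are consistent with the fixed-population theorems of Morikawa et al. (2026). Our procedures know $t$ and $\delta$. We bound error quantiles in terms of the unknown $W$ and do not construct confidence intervals. Sharp constants are proved only for Gaussian strata. The lower bounds apply to every class containing the Gaussians, but the upper bounds do not cover binary outcomes, sampling without replacement, or TS–Neyman with $\nu_0>0$. We have not optimized $C_\varepsilon$.

For practice, the results give a statistical reason for a minimum quota in every stratum, even when only the overall mean is of interest. The quota should grow with the required confidence.

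## Appendix A: Proofs

Write $\ell=\log(t/L)$. From now on, $n_h$ is the final count in stratum $h$, and $V$ is evaluated at the final counts. Constants $c,C>0$ may change from line to line. They may depend on fixed parameters such as $\varepsilon,B,K$, but never on $t,H,\delta$ or the population.

### A.1 Basic Gaussian identities

Craig's (1991) formula states that $\Psi(x)=\frac2\pi\int_0^{\pi/2}\exp\{-x/(2\sin^2\phi)\}\,d\phi$. Together with Jensen's inequality, it gives
$$\Psi(x+y)\le e^{-y/2}\Psi(x),\qquad \Psi(ax)\le\Psi(x)^a\qquad(x,y\ge0,\ 0\le a\le1).\tag{A.1}$$
Since $\Psi(1)>1/4\ge\delta$, it follows that
$$\Psi(x)\ge e^{-2x}\ \ (x\ge1),\qquad q>1,\qquad L/2\le q\le2L.\tag{A.2}$$
We also use $L>1$, and $-\log\Psi(x)\sim x/2$ as $x\to\infty$.

**Lemma A.1 (Conditional normality).** For Gaussian strata and either version of Algorithm 1, $\mathbb P\{(\widehat\theta-\theta)^2>r\}=\mathbb E\,\Psi(r/V)$.

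*Proof.* Fix an allocation $(k_h)$. The event that it is the final allocation is determined by the auxiliary randomness and the variables $s_h^2(n)$ with $n\le k_h$. These sample variances are functions of the residuals of the first $k_h$ observations, so they are independent of the means of those observations. Given the final allocation, the error is therefore $\mathcal N(0,V)$. ∎

**Lemma A.2 (Posterior bounds).** Consider any procedure on Gaussian strata. Let the $\theta_h$ be iid $\mathcal N(0,\tau^2)$, independently of $w=(w_h)$. Let $\mathcal D$ consist of the actions, the observations and the procedure's random seed.

1. For any threshold $r=r(w)$,
$$\mathbb P\{(\widehat\theta-\theta)^2>r\mid\mathcal D,w\}\ge\Psi(r/v),\qquad v=\sum_h\frac{w_h^2}{n_h+w_h^2/\tau^2}.$$
2. The marginal likelihood of $w$ is proportional to a product $\prod_h\mathcal L_h(w_h)$. If $0<a\le b\le\tau$, $k\ge1$ and $n_h\le k$, then
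$$\mathcal L_h(b)/\mathcal L_h(a)\ge\tfrac12(a/b)^{k-1}.$$

*Proof.* The sampling rule contributes a parameter-free factor to the likelihood. Hence $\theta$ is normal with variance $v$ given $(\mathcal D,w)$. An interval of given length has the most normal mass when it is centered, which proves part 1.

For $n=n_h\ge1$, the factor $\mathcal L_h(a)$ is the $\mathcal N(0,a^2I+\tau^2\mathbf 1\mathbf 1^\top)$ density at the observations from stratum $h$. Its exponential factor is nondecreasing in $a$, and the covariance determinant is $a^{2(n-1)}(a^2+n\tau^2)$. Part 2 follows from $(a^2+n\tau^2)/(b^2+n\tau^2)\ge1/2$. For $n_h=0$ the ratio is one. ∎

### A.2 Tails of the variance estimates

For plug-in greedy, define
$$\rho_h(n)=\frac{s_h(n)}{w_h}\sqrt{\frac n{n+1}}.$$
The square root of the index at count $n$ is then $w_h\rho_h(n)/n$.

For TS–Neyman, generate in advance an independent $\chi^2_{n-1}$ variable for every stratum, count $n$ and round. Multiply the expression above by $\sqrt{(n-1)/\chi^2_{n-1}}$. In this case $\rho_h(n)$ has at most $t$ versions, one per round. *An event involving $\rho_h(n)$ means that it holds for some version, and maxima range over versions.* The arrays belonging to different strata are independent.

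Set $\Lambda=1$ for plug-in greedy and $\Lambda=\log t$ for TS–Neyman. For TS–Neyman we always have Gaussian strata and $m\ge1+\log t$.

**Lemma A.3 (Small values).** On $\mathcal P_{B,K}$ there is $A=A(B)\ge1$ such that $\mathbb P\{\rho_h(n)\le x\}\le(Ax)^{n-1}$ for all $n\ge m$ and $x>0$.

*Proof.* Let $\xi_i$ be the standardized observations and $Q_n=\sum_{i\le n}(\xi_i-\bar\xi)^2$. Given $\xi_n$, the vector $(\xi_i-\xi_n)_{i<n}$ has density at most $B^{n-1}$. In these coordinates, $Q_n$ is the quadratic form with matrix $I-\mathbf 1\mathbf 1^\top/n$, whose determinant is $1/n$. Thus $\{Q_n\le a\}$ has volume at most $\sqrt n\,\{2\pi ea/(n-1)\}^{(n-1)/2}$. For plug-in greedy, $\rho_h(n)\le x$ implies $Q_n\le\frac32(n-1)x^2$. Since $n\le2^{n-1}$, the claim holds with $A=8B$.

For TS–Neyman, conditioning on the auxiliary variable multiplies this bound by $\mathbb E(\chi^2_\nu/\nu)^{\nu/2}$, where $\nu=n-1$. This is at most $2^\nu$, because $y\le2e^{y/2-1}$ and $\mathbb Ee^{\chi^2_\nu/4}=2^{\nu/2}$. A union bound over the $t\le e^{n-1}$ versions gives the claim with $A=16eB$. ∎

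**Lemma A.4 (Ordinary fluctuations).** Let the strata be Gaussian, and fix $x>0$ and $\Gamma\ge1$. Let $G$ be the maximum of $n\min\{(\rho_h(n)-1)^2,1\}$ over those $n\in[2,t]$ for which
$$x/\Gamma\le n\le\Gamma x\qquad\text{or}\qquad\rho_h(n)\ge2,$$
with $G=0$ if there are none. Then $\log\mathbb Ee^{\lambda G}\le C\lambda\Lambda$ for $0\le\lambda\le c$, where $c$ and $C$ depend only on $\Gamma$.

*Proof.* By Helmert's transformation, $(Q_n)$ is a random walk with iid $\chi_1^2$ increments and $Q_1=0$. Take $y\ge8$.

For plug-in greedy, $\rho_h(n)^2=nQ_n/(n^2-1)$, so $|\rho_h(n)-1|\le2(|Q_n-n+1|+1)/n$. Suppose that a term with $x/\Gamma\le n\le\Gamma x$ exceeds $y$. Then $y<\Gamma x$ and
$$|Q_n-n+1|>\tfrac14\sqrt{ny}\ge\tfrac14\sqrt{xy/\Gamma}=:a.$$
By the maximal form of Bernstein's inequality, this occurs for some $n\le\Gamma x$ with probability at most $2\exp(-c\min\{a^2/(\Gamma x),a\})\le2e^{-cy}$. Also $\sum_{n>y}\mathbb P\{\rho_h(n)\ge2\}\le Ce^{-cy}$. Hence $\mathbb P(G>y)\le Ce^{-cy}$.

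For TS–Neyman, a term can exceed $y$ only if $a:=\sqrt{y/n}<1$. If $Q_n/(n-1)$ and $\chi^2_{n-1}/(n-1)$ are both within $a/4$ of one, then $|\rho_h(n)-1|\le a$. Bernstein's inequality and a union bound over counts and versions give $\mathbb P(G>y)\le Ct^2e^{-cy}$.

In both cases $\mathbb P(G>C\Lambda+y)\le e^{-cy}$ for all $y\ge0$. Integrating this bound proves the lemma. ∎

### A.3 Strata abandoned too early

Let $1/u$ be the smallest winning value of $w_h\rho_h(n)/n$ over all rounds after the pilot. For every $h$,
$$uw_h\rho_h(k)\le k\quad\text{for some }k\in[m,n_h],\tag{A.3}$$
$$n\le uw_h\rho_h(n)\quad\text{for every }n\in[m,n_h).\tag{A.4}$$
For (A.3), take the count in a round that attains the minimum. For (A.4), take the round in which stratum $h$ was selected at count $n$.

**Lemma A.5 (Abandonment).** Let $y_h>0$ be deterministic with $\sum_hy_h\le t$, and put $f_h=y_h/(Am)$. Define
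$$E_h=\{y_h\rho_h(k)\le k\text{ for some }k\text{ with }m\le k\le y_h/(e^2A)\}.$$
For $F\ge1$, let
$$\mathcal B=\bigcup_{h:f_h>F}E_h,\qquad S=\sum_{h:f_h\le F}mf_h^2\,\mathbf 1_{E_h}.$$
Then $\mathbb P(\mathcal B)\le2(t/m)F^{-m}$. For $0\le\lambda\le1/(2F^2)$, we have $\log\mathbb Ee^{\lambda S}\le6\lambda t$. If $m\ge3$, we also have $\log\mathbb Ee^{\lambda S}\le27\lambda H$.

*Proof.* The event $E_h$ is empty unless $f_h\ge e^2$. By Lemma A.3,
$$\mathbb P(E_h)\le\sum_{m\le k\le y_h/(e^2A)}(Ak/y_h)^{k-1}\le2f_h^{1-m},$$
because consecutive terms have ratio at most $1/e$. Since $\sum_hf_h\le t/m$, the bound on $\mathbb P(\mathcal B)$ follows.

If $f_h\le F$, then $\lambda mf_h^2\le m/2$. Independence and $e^x-1\le xe^x$ give
$$\log\mathbb Ee^{\lambda S}\le2\lambda\sum_{h:f_h\ge e^2}me^{m/2}f_h^{3-m}.$$
Each summand is at most $e\,mf_h$ for $m\ge2$. For $m\ge3$, it is also at most $me^{6-3m/2}\le3e^{3/2}<13.5$. ∎

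### A.4 Two bounds on the final allocation

**Proposition A.6 (Lost sample size).** Fix $\eta\in(0,1/2]$ and suppose $m\le\eta^2t$. Let $x_h=tw_h/W$. Define $\mathcal B$ and $S$ by Lemma A.5 with $y_h=\eta x_h$. Define $G_h$ by Lemma A.4 with $x=x_h$ and $\Gamma=e^2A/\eta$. Outside $\mathcal B$,
$$D:=t-\frac{W^2}V\le\frac{(H-1)m}{(1-\eta)^3}+C_1\Big(H+\sum_hG_h+S\Big),$$
where $C_1$ depends only on $\eta$ and $A$.

*Proof.* Let $a$ be the point of $[\eta t/W,\,2t/W]$ nearest to $u$. Put $z_h=aw_h\in[\eta x_h,2x_h]$ and
$$g_h^-=\frac{(z_h-n_h)_+^2}{n_h},\qquad g_h^+=\frac{(n_h-z_h)_+^2}{n_h}.$$
We claim that
$$(1-\eta)^2D\le\mathbf 1\{u\ge a\}\sum_hg_h^-+\mathbf 1\{u\le a\}\sum_hg_h^+.\tag{A.5}$$
If $u=a$, the right side equals $t-2aW+a^2V\ge D$. If $u>a$, then $\sum_h(z_h-n_h)=t$, and Cauchy–Schwarz gives $\sum_hg_h^-\ge t\ge D$. If $u<a$, it similarly gives $\sum_hg_h^+\ge(1-\eta)^2t$.

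*Under-allocation.* Suppose $u\ge a$ and $n_h<z_h$. By (A.3), some $k\in[m,n_h]$ satisfies $z_h\rho_h(k)\le k$. Also $g_h^-\le(z_h-k)^2/k$.

If $k\le y_h/(e^2A)$, then $E_h$ occurs and $g_h^-\le4x_h^2/m=(2A/\eta)^2mf_h^2$. Otherwise $x_h/\Gamma<k<2x_h$ and $\rho_h(k)<1$, so
$$g_h^-\le(z_h/k)^2\,k\{1-\rho_h(k)\}^2\le4\Gamma^2G_h.$$

*Over-allocation.* Suppose $u\le a$ and $n_h>z_h$. If $n_h=m$, then $g_h^+\le m$ and $\eta x_h<m$. Otherwise put $k=n_h-1$, so that $k\le z_h\rho_h(k)$ by (A.4).

If $k\le z_h$, then $g_h^+\le1$. If $k>z_h$, then $k-z_h\le k\min\{\rho_h(k)-1,1\}$. In that case $k>\eta x_h$, and either $k\le4x_h$ or $\rho_h(k)\ge2$. Thus $k$ enters the maximum defining $G_h$, and $g_h^+\le1+2G_h$.

*Pilot terms.* The number of strata with $\eta x_h<m$ is at most $(H-1)/(1-\eta)$. Indeed, if it equals $H$, then $\eta t<Hm\le H\eta^2t$, which forces $H>1/\eta$. Substituting these bounds in (A.5) finishes the proof. ∎

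**Proposition A.7 (Arbitrary pilots).** Run plug-in greedy on a population in $\mathcal P_{B,K}$, with $m\ge2$ and $t-Hm\ge\varepsilon t$. If $e^{-t}\le\delta\le1/4$, then with probability at least $1-\delta$,
$$\frac{tV}{W^2}\le C\Big\{1+\frac Lt\Big(\frac{6t}{m\delta}\Big)^{2/m}\Big\}.$$

*Proof.* For $M\ge1$, let $U_h=\#\{n\ge2:\rho_h(n)>M\}$. By (A.4),
$$\varepsilon t\le\sum_h(n_h-m)\le MuW+\sum_hU_h.$$
Choose $c=c(K)$ with $\mathbb Ee^{c\xi^2}\le2$. The event $\rho_h(n)>M$ implies $\sum_{i\le n}\xi_i^2>nM^2/2$. Its probability is therefore at most $p^n$, where $p=2e^{-cM^2/2}$.

Choose $M$ so that $pe^{6/\varepsilon}\le1/2$. Then $\mathbb P(U_h\ge j)\le\sum_{n>j}p^n\le p^j$ for $j\ge1$, and so $\mathbb Ee^{6U_h/\varepsilon}\le2$. It follows that
$$\mathbb P\Big(\sum_hU_h\ge\varepsilon t/2\Big)\le2^He^{-3t}\le\delta/3.$$
Outside this event, $u\ge u_1:=\varepsilon t/(2MW)$.

Apply Lemma A.5 with $y_h=u_1w_h$ and $F=\{6t/(m\delta)\}^{1/m}$. Then $\mathbb P(\mathcal B)\le\delta/3$. By Markov's inequality, $S\le6t+2F^2\log(3/\delta)$ except with probability at most $\delta/3$. When $u\ge u_1$, (A.3) shows that either $E_h$ occurs or $n_h>y_h/(e^2A)$. Outside the three exceptional events,
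$$u_1^2V=\sum_h\frac{y_h^2}{n_h}\le e^2At+A^2S\le C(t+F^2L).\qquad∎$$

### A.5 Proof of Theorem 4.2

Choose $\eta$ with $(1-\eta)^{-3}=1+\varepsilon$. For large $t/L$, both pilot sizes satisfy $m\le\eta^2t$. By Proposition A.6, outside $\mathcal B$ we have $D\le d_1+Z$, where
$$d_1=(1+\varepsilon)(H-1)m,\qquad Z=C_1\Big(H+\sum_hG_h+S\Big).$$
For $\lambda>0$, take $F^2=1/(4C_1\lambda)$. Lemmas A.4 and A.5 and Cauchy–Schwarz give constants $c$ and $C_2$ such that
$$\log\mathbb Ee^{\lambda Z}\le C_2\lambda H\Lambda\qquad(0<\lambda\le c).\tag{A.6}$$

Put $d_2=d_1+4(C_2+1)H\Lambda$. It suffices to show that the deficiency is at most $(1+\varepsilon)d_2$, since $(1+\varepsilon)^3\le1+5\varepsilon$. This is trivial if $(1+\varepsilon)d_2\ge t$. Otherwise $t-d_2\ge\varepsilon t/2$, and we show that the deficiency is at most $d_2$.

Set
$$\lambda=\frac{2q}{t-d_2},\qquad q_1=q\,\frac{t-d_1}{t-d_2}.$$
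Then $L/t\le\lambda\le8L/(\varepsilon t)$, so (A.6) applies for large $t/L$. By Lemma A.1, the failure probability is the expectation of $\Psi\{q(t-D)/(t-d_2)\}$. Outside $\mathcal B$, (A.1) and (A.2) bound this quantity by
$$\Psi(q_1)^{1-Z/(t-d_1)}\le\Psi(q_1)\,e^{\lambda Z}\le\delta\,e^{-(C_2+1)\lambda H\Lambda}\,e^{\lambda Z}.$$
By (A.6), the failure probability is at most
$$\delta e^{-\lambda}+\mathbb P(\mathcal B)\le\delta\big(1-\tfrac12e^{-\ell}\big)+\mathbb P(\mathcal B).$$

It remains to bound $\mathbb P(\mathcal B)$. Since $F^2\ge ct/L$, we have $\log F\ge\ell/\{2(1+\varepsilon)\}$ for large $\ell$. The pilot satisfies $m\ge2(1+\varepsilon)L/\ell+8$. Hence $F^{-m}\le\delta e^{-8\ell/3}$ and $2t/m\le\ell e^\ell$. For large $\ell$, Lemma A.5 gives
$$\mathbb P(\mathcal B)\le\delta\ell e^{-5\ell/3}\le\tfrac12\delta e^{-\ell}.$$
The failure probability is therefore at most $\delta$. ∎

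### A.6 Proof of Theorem 4.3

It is enough to prove the bounds with a fixed multiple of $\varepsilon$ in place of $\varepsilon$.

*Upper bound.* Take $m$ from part 1 of Theorem 4.2. If $t>Hm$, combine that theorem with $d^\star\le t$. If $t\le Hm$, note that $m\le\varepsilon t$ for large $t/L$. Then $(1-\varepsilon)t\le(H-1)m$, so $d^\star\le t\le(1+4\varepsilon)d_0+18H$.

*The bound $d^\star\ge H-1$.* Apply Lemma A.2 with $w=(1,a,\dots,a)$ and $\tau\ge1$. Either some stratum is unsampled or $n_1\le t-H+1$. In both cases $v\ge1/(t-H+1+\tau^{-2})$. A procedure with deficiency $d$ must therefore satisfy $t-d\le W^2(t-H+1+\tau^{-2})$. Let $a\to0$ and $\tau\to\infty$.

*Main lower bound.* We may assume $m_*\ge C_\varepsilon$ and $t\ge C_\varepsilon H$, since otherwise the asserted bound is negative. Put
$$k=\Big\lfloor\min\Big\{\frac t{H-1},\,(1-\varepsilon)m_*\Big\}\Big\rfloor\ge1,\qquad d_1=(H-1)k,\qquad s=\frac{\varepsilon d_1}t.$$
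Then $(1-\varepsilon)d_0-H\le d_1\le t$. Suppose that some procedure has deficiency $d=(1-\varepsilon)d_1$. We derive a contradiction. Write $r=qW^2/(t-d)$, and use the prior on the means from Lemma A.2 with $\tau\ge1$ sufficiently large.

*Step 1: some stratum is left early.* Let $\mathbb P_0$ correspond to $w=(1,a,\dots,a)$ with $a=\varepsilon k/(8t)$. Then
$$W^2=(1+s/8)^2\le1+s/3,\qquad \frac{t-d_1}{t-d}\le1-s.$$
On the event $\Omega=\{n_h\ge k\text{ for all }h\ge2\}$ we have $n_1\le t-d_1$. Hence
$$\frac rv\le q\,(1+s/3)\,\frac{t-d_1+\tau^{-2}}{t-d}\le q(1-s/2).$$
By Lemma A.2 and (A.1), $\delta\ge\mathbb P_0(\Omega)\,\delta e^{qs/4}$. Since $q>1$ and $s\le1$, this gives $\mathbb P_0(\Omega^c)\ge s/8$. Consequently, some $h\ge2$ satisfies
$$\mathbb P_0(n_h<k)\ge\frac s{8(H-1)}\ge\frac\varepsilon{8t}.$$

*Step 2: leaving early is too dangerous.* Replace this $w_h$ by $b=\sqrt{L/t}$, which lies in $[a,1]$. For the new population, $W\le3$. On $\{n_h<k\}$ we have $v\ge b^2/k$. Since $t-d\ge\varepsilon t$, it follows that $r/v\le18k/\varepsilon$. Both parts of Lemma A.2, together with (A.2), give
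$$\delta\ge\frac\varepsilon{16t}\Big(\frac ab\Big)^ke^{-36k/\varepsilon}.$$
Now $b/a=8Le^{\ell/2}/(\varepsilon k)$. Taking logarithms yields
$$L\le\frac{k\ell}2+k\log\frac{8L}{\varepsilon k}+\frac{36k}\varepsilon+\log\frac{16t}\varepsilon.\tag{A.7}$$

The first term is at most $(1-\varepsilon)L$. For the other terms, we have
$$\frac kL\le\frac2\ell\le\frac2{\log C_\varepsilon},\qquad \frac\ell L=\frac2{m_*}\le\frac2{C_\varepsilon},\qquad \log t=\ell+\log L.$$
The second inequality also forces $L$ to be large. For large $C_\varepsilon$, the last three terms of (A.7) therefore sum to less than $\varepsilon L$, a contradiction. Thus $d^\star\ge(1-\varepsilon)d_1\ge(1-\varepsilon)^2d_0-H$. ∎

### A.7 Proof of Theorem 4.4

*Upper bounds on the order.* Taking $k$ observations from every stratum gives $V\le W^2/k$. Hence $1\le R^\star\le t/k\le2H$.

Suppose $\gamma<2$, so that eventually $k\ge2$ and $L/t=O(\log H/H)$. If $\kappa<\infty$, take $m=k$ and $\gamma'=\gamma$. If $\kappa=\infty$, take $m=\lfloor(1-\varepsilon)k\rfloor$ and $\gamma'=\gamma/(1-\varepsilon)$. In both cases a fixed positive fraction of the budget remains after the pilot. Proposition A.7 at level $\delta/2$ gives, with probability at least $1-\delta/2$,
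$$tV/W^2\le C\big(1+H^{\gamma'-1+o(1)}\big).\tag{A.8}$$
Since $\Psi(8q)\le\delta^2\le\delta/2$, Lemma A.1 shows that $R^\star$ is at most eight times the right side. Taking $\varepsilon$ small proves the upper bounds on the order.

*Lower bound on the order.* Let $\gamma>1$. Fix $1<\alpha<\min\{\gamma,2\}$ and put $b=H^{\alpha/2}$. Independently for each $h$, let $w_h=b$ with probability $1/b$, and $w_h=1$ otherwise. Use Lemma A.2 with $\tau=b$.

Set $k'=k$ if $\kappa<\infty$, and $k'=k+1$ otherwise. The set $I=\{h:n_h\le k'\}$ always satisfies
$$|I|\ge H-\frac t{k'+1}\ge\frac{cH}{k'}.$$
Given $\mathcal D$, the $w_h$ are independent. For $h\in I$, the posterior odds of $w_h=b$ are at least $b^{-k'}/2$, so the posterior probability is at least $b^{-k'}/3$.

Because $\alpha<\gamma$, there is $\beta\in(0,1/4]$ such that eventually $k'\log b\le(1-2\beta)\log(H/\delta)$. Also $\log k'=o(\log(H/\delta))$. Hence eventually
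$$|I|\,b^{-k'}/3\ge H(\delta/H)^{1-\beta}\ge2\delta^{1-\beta}.$$
Since $1-e^{-2x}\ge x$ on $[0,1/2]$, for every transcript we obtain
$$\mathbb P(w_h=b\text{ for some }h\in I\mid\mathcal D)\ge\delta^{1-\beta}.\tag{A.9}$$

Next we control $W$ on this event. Since $\mathbb EW\le2H$, we have $\mathbb E(W\mid\mathcal D)\le2H\log H$ with probability at least $1-1/\log H$. Fix such a transcript, and condition further on $h$ being the first element of $I$ with $w_h=b$. By posterior independence, the conditional mean of $W$ is at most $b+2H\log H\le3H\log H$. Thus $W\le3H\log^2H$ with conditional probability at least $1-1/\log H$.

When these events all occur, $v\ge b^2/(k'+1)$. For $R=H^{\alpha-1}/\log^5H$ and $r=RqW^2/t$, this gives $r/v\le54L/\log H$. By (A.1), (A.9) and Lemma A.2, the average failure probability is at least
$$(1-1/\log H)^2\,\Psi(54/\log H)^L\,\delta^{1-\beta}=\delta\,e^{(\beta-o(1))L}>\delta.$$
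Hence $R^\star\ge H^{\alpha-1}/\log^5H$ for large $H$. Let $\alpha\uparrow\min\{\gamma,2\}$.

*The constant for $\gamma<1$.* Let $\kappa=\infty$, so that $2HL/(t\log H)\to\gamma$. Then $\ell\ge(1-o(1))\log H$, and $\ell\sim\log H$ if $\gamma>0$. In either case $(H-1)m_*/t\to\gamma$. Theorem 4.3 gives $d^\star/t\to\gamma$, so $R^\star\to1/(1-\gamma)$.

*The constant for $\gamma>2$.* Let $\kappa=\infty$. Then $L\to\infty$, $q\sim2L$ and $k\log H/L\to2/\gamma$. Consider the ratio $R=\alpha H$ with $\alpha>0$ fixed.

For the lower bound, apply Lemma A.2 with $w=(1,\dots,1)$ and $\tau=b=H\log H$. Some $h$ has $\mathbb P(n_h\le k)\ge1/H$. Change this $w_h$ to $b$. Then $W\sim b$, and $r/v\le(1+o(1))\alpha q$ on $\{n_h\le k\}$. A procedure with ratio $\alpha H$ must therefore satisfy
$$\delta\ge\frac{b^{-k}}{2H}\,\Psi\{(1+o(1))\alpha q\}=\exp\{-(2/\gamma+\alpha+o(1))L\}.$$
This fails for large $H$ if $\alpha<1-2/\gamma$.

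For the upper bound, equal allocation settles the case $\gamma=\infty$. Otherwise fix $\alpha>1-2/\gamma$ and run plug-in greedy with $m=\lfloor(1-\varepsilon)k\rfloor$. Proposition A.7 at level $\delta'=H^{-(1-\varepsilon)m}$ shows that $tV/W^2=o(H)$ outside an event of probability at most $\delta'$. On that event we still have $V\le W^2/m$. By Lemma A.1, the failure probability is eventually at most
$$\delta^2+\delta'\,\Psi(\alpha qHm/t)\le\delta^2+\exp\Big[-\Big\{\frac{2(1-\varepsilon)^2}\gamma+(1-\varepsilon)\alpha+o(1)\Big\}L\Big].$$
For small $\varepsilon$, the expression in braces exceeds one by a fixed amount. The failure probability is then below $\delta$ for large $H$. ∎

### A.8 Proof of Corollary 4.5

The lower bounds follow from Theorem 4.4, since $\mathcal P_{B,K}$ contains the Gaussian populations. For the upper bounds, any fixed allocation with variance $V'$ satisfies the sub-Gaussian inequality
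$$\mathbb P\{(\widehat\theta-\theta)^2>2K^2V'\log(4/\delta)\}\le\delta/2.\tag{A.10}$$
Since $\log(4/\delta)\le4q$, equal allocation has ratio $O(H)$. This covers $\gamma\ge2$.

For $\gamma<2$, run plug-in greedy with budget $t_1=\lfloor(1-2\varepsilon)t\rfloor$ and pilot $m=\lfloor(1-3\varepsilon)k\rfloor$. By Proposition A.7, the resulting counts satisfy (A.8) with $\gamma'=\gamma/(1-3\varepsilon)$, with probability at least $1-\delta/2$.

Now draw $\lceil\varepsilon n_h\rceil$ fresh observations from each stratum, and form the stratified estimator from these observations alone. The total cost is at most $t_1+\varepsilon t+H$, which is at most $t$ for large $H$. Conditionally on the first stage, (A.10) applies with $V'\le V/\varepsilon$. The ratio is therefore at most $C(1+H^{\gamma'-1+o(1)})$. Taking $\varepsilon$ small completes the proof. ∎
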